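# Water-Filling Bounds on the Utility-Privacy Function for Leakage Orders above One, and Their Worst-Case Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the utility-privacy function of order $(\nu,\mu)$ of Asoodeh, Diaz, Alajaji and Linder. It is the largest Arimoto information of order $\mu$ about $Y$ that can be displayed while leaking at most $\varepsilon$ bits of order $\nu$ about a correlated $X$. For finite alphabets, $1<\nu<\infty$ and $1\le\mu\le\infty$, we give a water-filling upper bound that depends on the source only through $P_Y$ and the numbers $H_\nu(X)-H_\nu(X|Y=y)$. An explicit filter attains this bound with at most $\Delta+7$ extra bits of leakage, where
$$\Delta=\frac1{\nu-1}+\log_2\Big(1+\frac{\nu}{\mu+\log_2\nu}\Big).$$
We construct examples showing that no bound depending on the same data has a worst-case gap below $\Delta-7$. Both statements hold for guessing leakage ($\nu=\infty$) and secrets with at most $M\ge4$ values, with the first term dropped and $\nu$ replaced by $\log_2M$ in the second. For i.i.d. sources we obtain a single-letter formula for all $\nu>1$, $\mu\ge1$ and positive leakage rates.

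## I. Introduction and Preliminaries

An agent holds data $Y$ that is correlated with a secret $X$. She passes $Y$ through a privacy filter $P_{Z|Y}$ and publishes the output $Z$, which should say much about $Y$ and little about $X$. Throughout, alphabets are finite, $X-Y-Z$ is a Markov chain, and logarithms are in base 2.

For $\alpha\in[1,\infty]$ define $\alpha'$ by $1/\alpha+1/\alpha'=1$. For $\alpha>1$, the Rényi entropy and Arimoto's conditional entropy are
$$H_\alpha(X)=-\alpha'\log\|P_X\|_\alpha,\qquad H_\alpha(X|Z)=-\alpha'\log\sum_z\|P_{XZ}(\cdot,z)\|_\alpha .$$
At $\alpha=1$ they are the Shannon quantities. We use the known fact that $H_\alpha(X|Z)$ is nonincreasing in $\alpha$ [15]. Arimoto's mutual information $I_\alpha(X;Z)=H_\alpha(X)-H_\alpha(X|Z)$ has an operational meaning as $\alpha$-leakage [4]. In particular, $2^{I_\infty(X;Z)}$ is the factor by which $Z$ raises the probability of correctly guessing $X$.

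For a joint distribution $\mathsf P=P_{XY}$, Asoodeh, Diaz, Alajaji and Linder [1] defined
$$g^{(\nu,\mu)}(\mathsf P,\varepsilon)=\max\{I_\mu(Y;Z):\ I_\nu(X;Z)\le\varepsilon\}.$$
In [1, Lemma 1] they bounded this function from both sides in terms of $g^\infty=g^{(\infty,\infty)}$. They then studied $g^\infty$ for binary variables and in the high utility regime [1], [2].

For other orders, a description through convex envelopes on the simplex is known, with closed forms for binary symmetric channels and equal orders at least two [5], [6]. Continuity and robustness were studied in [7]. We know of no earlier explicit bounds for general orders and sources whose gap is independent of the alphabets. The gap in [1, Lemma 1] can grow linearly with the blocklength (Example 2), and no argument using only $g^\infty$ and the marginals can make it bounded (Example 1).

We introduce a water-filling function that determines $g^{(\nu,\mu)}$ up to a shift in $\varepsilon$ (Theorem 1). For $1<\nu<\infty$ the shift does not depend on the source. We then show that the shift is the smallest possible, up to an absolute constant, among all formulas using the same data (Theorem 2). Finally, we derive the asymptotic tradeoff for i.i.d. sources (Theorem 3). Shannon utility ($\mu=1$) is covered. Shannon leakage ($\nu=1$) is not, and Theorem 2 shows that the shift must diverge as $\nu\downarrow1$.

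Several ingredients come from elsewhere. Erasure filters appear in [3]. Our decoy filter is related to the likelihood encoder [11]. Separating a norm into a mean part and a diagonal part is familiar from Rényi resolvability [8], [9]. Lemma 2 is a form of Rosenthal's inequality [12], whose best constant has order $p/\log p$ [13] and whose two terms can be traded against each other [14]. Rosenthal inequalities are applied to soft covering in [10].

## II. Scalar Case

Fix $1<\nu\le\infty$ and $1\le\mu\le\infty$, and write $g=g^{(\nu,\mu)}$. Let $q=P_Y$ have full support. For a vector $v$ on $\mathcal Y$, put $(Wv)(x)=\sum_yP_{X|Y}(x|y)v(y)$.

A filter is the same as a finite decomposition $q=\sum_zv_z$ into nonnegative vectors $v_z=P_{YZ}(\cdot,z)$. The constraint $I_\nu(X;Z)\le\varepsilon$ reads
$$A:=\sum_z\|Wv_z\|_\nu\ \le\ t:=2^{\varepsilon/\nu'}\|P_X\|_\nu .\tag{1}$$

### A. The Water-Filling Function

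Define
$$m(y)=\|P_{X|Y=y}\|_\nu,\qquad \iota(y)=H_\nu(X)-H_\nu(X|Y=y)=\nu'\log\frac{m(y)}{\|P_X\|_\nu}.$$
We call $(q,\iota)$ the *profile* of the source. Let $\sigma=\min\{\mu,\nu\}$.

**Definition 1.** A function $k:\mathcal Y\to[1,\infty]$ is *feasible* at $\varepsilon\ge0$ if
$$\mathbb E\big[m(Y)k(Y)^{-1/\nu'}\big]\le t,\quad\text{that is,}\quad \mathbb E\Big[\big(2^{\iota(Y)-\varepsilon}/k(Y)\big)^{1/\nu'}\Big]\le1 .\tag{2}$$
Its cost is $C(k)=-\mu'\log\mathbb E[k(Y)^{-1/\sigma'}]$ if $\mu>1$, and $C(k)=\mathbb E\log k(Y)$ if $\mu=1$. We set
$$G(\mathsf P,\varepsilon)=H_\mu(Y)-\min_{k\text{ feasible}}C(k).$$

The function $G$ depends on $\mathsf P$ only through its profile. For $\mu\ge\nu$, the minimization is a fractional knapsack problem in $k^{-1/\nu'}$, solved by filling the symbols in increasing order of $\iota$. For $\mu<\nu$, one may think of $k(y)$ as the size of a list in which $y$ is hidden. In this case define $s$ by
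$$\frac1s=\frac1\mu-\frac1\nu=\frac1{\nu'}-\frac1{\mu'}.$$

**Lemma 1.** *If $\mu<\nu$, then $k(y)=\max\{1,(\lambda m(y))^s\}$ is optimal for some $\lambda>0$.*

*Proof.* Put $a=k^{-1/\nu'}\in[0,1]$ and $\gamma=\nu'/\mu'\in[0,1)$. We must maximize $\mathbb Ef(a(Y))$ subject to $\mathbb E[ma]\le t$, where $f(a)=a^\gamma/\gamma$, or $f(a)=\ln a$ if $\gamma=0$. The function $a_\lambda=\min\{1,(\lambda m)^{-1/(1-\gamma)}\}$ maximizes $f(a)-\lambda ma$ pointwise.

If $\mathbb Em\le t$, take $\lambda$ so small that $a_\lambda\equiv1$. Otherwise choose $\lambda$, by continuity, so that $\mathbb E[ma_\lambda]=t$. In both cases $a_\lambda$ is optimal. Finally, $\nu'/(1-\gamma)=s$. ∎

Thus $\log k(y)$ is proportional to the height of $\iota(y)$ above a water level. Put $c=\min\{1,\mu'/\nu'\}$. If $\iota$ is constant, Jensen's inequality shows that a constant $k$ is optimal for all orders, so
$$G(\mathsf P,\varepsilon)=H_\mu(Y)-c\,[\iota-\varepsilon]^+ .\tag{3}$$

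If $\nu<\infty$, put $p=\nu$. If $\nu=\infty$, fix $M\ge4$, consider only sources with $|\mathcal X|\le M$, and put $p=\log M$. With the convention $1/\infty=0$, define
$$\ell=\mu+\log p,\qquad R=\frac p\ell,\qquad \Delta=\frac1{\nu-1}+\log(1+R).$$

**Theorem 1.** *For every source and every $\varepsilon\ge0$,*
$$g(\mathsf P,\varepsilon)\ \le\ G(\mathsf P,\varepsilon)\ \le\ g(\mathsf P,\varepsilon+\Delta+7).$$

**Theorem 2.** *Let $\delta\ge0$, and let $\Gamma(\mathsf P,\varepsilon)$ depend on $\mathsf P$ only through its profile. Suppose that*
$$g(\mathsf P,\varepsilon)\le\Gamma(\mathsf P,\varepsilon)\le g(\mathsf P,\varepsilon+\delta)$$
*for every source and every $\varepsilon\ge0$. Then $\delta\ge\Delta-3$ if $\nu<\infty$, and $\delta\ge\Delta-7$ if $\nu=\infty$.*

The optimal gap is therefore $\Delta+O(1)$, uniformly in $\nu$, $\mu$ and $M$. For guessing leakage and fixed $\mu<\infty$, it is $\log\log M-\log\log\log M+O(1)$ as $M\to\infty$.

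### B. Proof of the Upper Bound

We prove the first inequality of Theorem 1. Let $(v_z)$ satisfy (1), with zero vectors discarded. If $\sigma<\infty$, put
$$\rho_z(y)=\big(v_z(y)/\|v_z\|_\sigma\big)^\sigma .$$
If $\sigma=\infty$, let $\rho_z$ be the indicator of one largest coordinate of $v_z$. In both cases $\rho_z$ is a probability vector, and $\sum_yv_z(y)\rho_z(y)^{1/\sigma'}=\|v_z\|_\sigma$ when $\sigma>1$. Define $k$ by
$$k(y)^{-1/\nu'}=\mathbb E\big[\rho_Z(y)^{1/\nu'}\,\big|\,Y=y\big].$$

Hölder's inequality gives
$$\mathbb E[mk^{-1/\nu'}]=\sum_{z,y}v_z(y)m(y)\rho_z(y)^{1/\nu'}\le\sum_z\|mv_z\|_\nu\le\sum_z\|Wv_z\|_\nu .$$
For the last step, note that $\|mv_z\|_\nu$ is the $\ell_\nu$ norm of the nonnegative array $(P_{X|Y}(x|y)v_z(y))_{x,y}$. Summing this array over $y$ cannot decrease the norm. Hence $k$ is feasible.

If $\mu>1$, then $\nu'/\sigma'\le1$, and Jensen's inequality gives
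$$\mathbb E[k^{-1/\sigma'}]\ge\mathbb E[\rho_Z(Y)^{1/\sigma'}]=\sum_z\|v_z\|_\sigma\ge\sum_z\|v_z\|_\mu .$$
If $\mu=1$, then $\rho_z=P_{Y|Z=z}$, and Jensen's inequality gives $\mathbb E\log k\le-\mathbb E\log\rho_Z(Y)$. In both cases $C(k)\le H_\mu(Y|Z)$, so $I_\mu(Y;Z)\le G(\mathsf P,\varepsilon)$. ∎

### C. The Decoy Filter

We need a moment inequality whose constants behave well both as $p\downarrow1$ and as $p\to\infty$.

**Lemma 2.** *Let $S=\sum_jS_j$ be a finite sum of independent, bounded, nonnegative random variables. For $1<p<\infty$ and $0<\theta<1$,*
$$\mathbb ES^p\le\big((1-\theta)^{1-p}\,\mathbb ES\big)^p+(e/\theta)^{p-1}\sum_j\mathbb ES_j^p .$$

*Proof.* For every $j$ we have $S\le\max\{S_j/\theta,(S-S_j)/(1-\theta)\}$. By independence,
$$\mathbb ES^p=\sum_j\mathbb E[S_jS^{p-1}]\le\theta^{1-p}\sum_j\mathbb ES_j^p+u\,\mathbb ES^{p-1},$$
where $u=(1-\theta)^{1-p}\mathbb ES$. Young's inequality bounds the last term by $u^p/p+\mathbb ES^p/p'$. Rearrange and use $p\le e^{p-1}$. ∎

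The next lemma hides all symbols in a common pool of weighted decoys. With a single pool, the mean term $\|Wv\|_\nu$ is paid only once, however many different values $m$ takes.

**Lemma 3.** *Let $\mu<\nu$, let $v\ge0$ be a nonzero vector on $\mathcal Y$, and let $d=(\kappa m)^s$ with $\kappa>0$. Put $D=\sum_yv(y)m(y)d(y)^{-1/\nu'}$. Then $v$ is a finite sum of nonnegative vectors $v_z$ such that*
$$\sum_z\|v_z\|_\mu\ge\sum_yv(y)(1+d(y))^{-1/\mu'}\qquad\text{if }\mu>1,\tag{4}$$
$$\sum_{z,y}v_z(y)\log\frac{\|v_z\|_1}{v_z(y)}\le\sum_yv(y)\log(1+d(y))\qquad\text{if }\mu=1.\tag{5}$$
*Moreover, for every $\theta\in(0,1)$,*
$$\sum_z\|Wv_z\|_\nu\le(1-\theta)^{1-\nu}\|Wv\|_\nu+(e/\theta)^{1/\nu'}D\qquad\text{if }\nu<\infty,\tag{6}$$
$$\sum_z\|Wv_z\|_\infty\le2(1-\theta)^{1-p}\|Wv\|_\infty+\frac{2e}\theta\max\{D,\|Wv\|_\infty\}\qquad\text{if }\nu=\infty.\tag{7}$$

*Proof.* Put
$$U=\sum_yv(y)d(y)^{-1/\mu'},\qquad w(y)=U\,d(y)^{-1/\mu}.$$
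Choose finitely many tokens $j$, with labels $y_j$ and probabilities $\pi_j\in(0,1]$, such that $\sum_{j:y_j=y}\pi_j=v(y)/w(y)$ for all $y$. Write $w_j,d_j,m_j$ for the values of $w,d,m$ at $y_j$.

Let $\xi_j\sim\mathsf{Bernoulli}(\pi_j)$ be independent, and put $V(y)=\sum_{j:y_j=y}\xi_jw_j$. Then $\mathbb EV=v$. For each value $z$ of $\xi$, let $v_z$ be $\Pr(\xi=z)$ times the corresponding value of $V$. By homogeneity, each left-hand side in (4)–(7) is an expectation over $V$.

*Utility.* The variable $T=\sum_j\xi_jw_j^\mu$ satisfies $T\le\|V\|_\mu^\mu$, with equality if $\mu=1$. Also
$$\mathbb ET=\sum_yv(y)w(y)^{\mu-1}=U^\mu .$$
Hence $\mathbb E[T\mid\xi_j=1]\le w_j^\mu+U^\mu=w_j^\mu(1+d_j)$. For $\mu>1$, Jensen's inequality yields
$$\mathbb E\|V\|_\mu\ge\mathbb ET^{1/\mu}=\sum_j\pi_jw_j^\mu\,\mathbb E[T^{-1/\mu'}\mid\xi_j=1]\ge\sum_j\pi_jw_j(1+d_j)^{-1/\mu'},$$
which is (4). For $\mu=1$, note that $V(y_j)\ge w_j$ when $\xi_j=1$. The left side of (5) is therefore at most
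$$\sum_j\pi_jw_j\,\mathbb E[\log(T/w_j)\mid\xi_j=1]\le\sum_j\pi_jw_j\log(1+d_j).$$

*Privacy.* Since $m=d^{1/s}/\kappa$, we have $D=U/\kappa$ and $w_jm_j=D\,d_j^{-1/\nu}$. For each $x$, apply Lemma 2 to
$$(WV)(x)=\sum_j\xi_jw_jP_{X|Y}(x|y_j).$$
If $\nu<\infty$, the $\nu$-th moments of the summands, added over $j$ and $x$, total
$$\sum_j\pi_j(w_jm_j)^\nu=D^\nu\sum_j\frac{\pi_j}{d_j}=D^\nu\,\frac{\mathbb ET}{U^\mu}=D^\nu .$$
Thus
$$\mathbb E\|WV\|_\nu^\nu\le\big((1-\theta)^{1-\nu}\|Wv\|_\nu\big)^\nu+(e/\theta)^{\nu-1}D^\nu,$$
and (6) follows on taking $\nu$-th roots.

If $\nu=\infty$, each summand is at most $D$, so for fixed $x$ their $p$-th moments total at most $D^{p-1}\|Wv\|_\infty$. Also
$$\mathbb E\|WV\|_\infty\le M^{1/p}\max_x\big(\mathbb E[(WV)(x)^p]\big)^{1/p},$$
and $M^{1/p}=2$. Lemma 2 now gives (7). ∎

*Proof of the second inequality of Theorem 1.* Let $k$ be optimal in Definition 1.

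Suppose first that $\mu\ge\nu$. Display $Y$ with probability $k(Y)^{-1/\nu'}$, and otherwise display an erasure symbol. Then $\sum_z\|v_z\|_\mu\ge\mathbb E[k^{-1/\nu'}]$, so $H_\mu(Y|Z)\le C(k)$. Moreover $A\le t+\|P_X\|_\nu\le2t$, so the leakage is at most $\varepsilon+\nu'\le\varepsilon+\Delta+1$.

Now let $\mu<\nu$, and take $k$ from Lemma 1. Put
$$L=2^\mu,\qquad\beta=(L/2)^{-1/\mu'},\qquad\mathcal Y_0=\{k\le L\},\qquad\mathcal Y_1=\{k>L\}.$$
The filter has three disjoint kinds of output.

1. Each $y\in\mathcal Y_0$ is displayed with probability $k(y)^{-1/\mu'}$.
2. If $\mathcal Y_1\neq\emptyset$, the vector $v=\beta q1_{\mathcal Y_1}$ is decomposed by Lemma 3, with $d=k/L$ on $\mathcal Y_1$.
3. All remaining mass goes to one erasure symbol.

Each symbol is erased with probability at most $1-L^{-1/\mu'}=1-2^{1-\mu}$. In particular, nothing is erased when $\mu=1$.

*Utility.* On $\mathcal Y_1$ we have $1+d\le2k/L$. For $\mu>1$, inequality (4) and the choice of $\beta$ give $\sum_z\|v_z\|_\mu\ge\mathbb E[k^{-1/\mu'}]$. For $\mu=1$, inequality (5) gives $H(Y|Z)\le\mathbb E\log k$. Thus $I_\mu(Y;Z)\ge G(\mathsf P,\varepsilon)$.

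*Privacy.* Let $t_i=\sum_{y\in\mathcal Y_i}q(y)m(y)k(y)^{-1/\nu'}$, so that $t_0+t_1\le t$. Since $L^{1/s}=2^{1-\mu/\nu}\le2^{1/\nu'}$, outputs of the first kind contribute at most $2^{1/\nu'}t_0$ to $A$. The erasure contributes at most $(1-2^{1-\mu})t$. For outputs of the second kind,
$$\|Wv\|_\nu\le\beta t,\qquad D=\beta L^{1/\nu'}t_1=2^{1/\mu'}L^{1/s}t_1\le4^{1/\nu'}t_1 .\tag{8}$$

Suppose $\mu<p$, which is automatic if $\nu<\infty$. Then $R>1/2$. Choose $\theta=1-2^{-1/(2R)}$, so that $\theta\ge1/(4R)$ and $(1-\theta)^{1-p}=2^{\ell/(2p')}$. We have $\beta\le1$ and $\beta\le2^{2-\mu}=4p2^{-\ell}$. Using $2^{\ell/2}\ge\ell/2$, we obtain
$$\beta(1-\theta)^{1-p}\le(\beta2^{\ell/2})^{1/p'}\le(8R)^{1/p'},\qquad e/\theta\le11R .\tag{9}$$

For $\nu<\infty$, (6), (8) and (9) give
$$A/t\le1-2^{1-\mu}+(8R)^{1/\nu'}+(44R)^{1/\nu'} .$$
We claim that $1-2^{1-\mu}\le4^{1/\nu'}-1$. For $\nu\ge2$ the right side is at least 1. For $\nu<2$ the left side is at most $(\nu-1)\ln2\le(2\ln2)/\nu'\le4^{1/\nu'}-1$. Since $8R\ge1$, the claim yields
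$$A/t\le(32R)^{1/\nu'}+(44R)^{1/\nu'}\le2(64R)^{1/\nu'} .$$
The leakage is therefore at most $\varepsilon+\nu'+6+\log R\le\varepsilon+\Delta+7$.

For $\nu=\infty$, use the same $\theta$ if $\mu<p$, and $\theta=1/2$ if $\mu\ge p$. In both cases $\beta(1-\theta)^{1-p}\le8(1+R)$ and $e/\theta\le11(1+R)$. By (7) and (8),
$$A/t\le3+16(1+R)+88(1+R)\le2^7(1+R).$$
The leakage is again at most $\varepsilon+\Delta+7$. ∎

For $\mu>1$, the gap can be moved from the leakage to the utility.

**Corollary 1.** *If $\mu>1$ and $\varepsilon>0$, then*
$$0\le G(\mathsf P,\varepsilon)-g(\mathsf P,\varepsilon)\le\frac{\mu'}{\nu'}(\Delta+7)+\mu'\log\frac1{1-2^{-\varepsilon/\nu'}} .$$

*Proof.* Use the filter above with probability $\eta=(1-2^{-\varepsilon/\nu'})2^{-(\Delta+7)/\nu'}$, and otherwise display a new erasure symbol. Then $A\le\|P_X\|_\nu+\eta2^{(\Delta+7)/\nu'}t=t$. The utility drops by at most $\mu'\log(1/\eta)$. ∎

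### D. The Worst-Case Gap

If $\mathsf P$ and $\tilde{\mathsf P}$ have the same profile, the hypothesis of Theorem 2 gives
$$g(\tilde{\mathsf P},0)\le\Gamma(\tilde{\mathsf P},0)=\Gamma(\mathsf P,0)\le g(\mathsf P,\delta).\tag{10}$$
We construct pairs for which a utility that is free under $\tilde{\mathsf P}$ requires large leakage under $\mathsf P$. The next lemma supplies $\tilde{\mathsf P}$ in two of the three cases.

**Lemma 4.** *Let $K$ divide $N$, and let $0\le\iota_0\le\log K$. There is a source $\tilde{\mathsf P}$ with $Y$ uniform on $N$ points, $|\mathcal X|=K$, $\iota\equiv\iota_0$, and $g(\tilde{\mathsf P},0)\ge\log(N/K)$.*

*Proof.* Write $Y=(Y',Y'')$ with $Y'\in[K]=\{1,\dots,K\}$. Let $X=Y'$ with probability $\eta$, and otherwise let $X$ be independent and uniform on $[K]$. Then $\iota$ is constant, and it moves continuously from $0$ to $\log K$ as $\eta$ goes from 0 to 1. The output $Z=Y''$ is independent of $X$ and has utility $\log(N/K)$. ∎

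*Proof of Theorem 2.*

**Case 1: $\nu<\infty$ and $R<3$.** It suffices to show that $\delta\ge1/(\nu-1)$.

Take independent variables $B\sim\mathsf{Bernoulli}(\eta)$, $U$ uniform on $[N]$, and $T$ uniform on $[K]$, where $\eta$ solves $(1-\eta)K^{-1/\nu'}=\eta$. Put $Y=(B,U)$. Define $X$ as follows, using disjoint alphabets for the two values of $B$:

| | $B=0$ | $B=1$ |
|---|---|---|
| $\mathsf P$ | $X=(U,T)$ | $X=*$ |
| $\tilde{\mathsf P}$ | $X=T$ | $X=U$ |

Both sources have $m(0,u)=K^{-1/\nu'}$, $m(1,u)=1$ and $\|P_X\|_\nu^\nu=\eta^\nu(1+N^{1-\nu})$. Their profiles therefore agree.

Under $\tilde{\mathsf P}$, display $U$ if $B=0$, and a fresh uniform element of $[N]$ if $B=1$. The output is independent of $X$, and
$$H_\mu(Y|Z)\le H(Y|Z)=H(B)+\eta\log N=:\omega .$$
By (10), some filter for $\mathsf P$ has leakage at most $\delta$ and $H_\infty(Y|Z)\le H_\mu(Y|Z)\le\omega$. Split its vectors as $v_z=v_z^0+v_z^1$ according to $B$. Then $\sum_z\|v_z^1\|_1=\eta$ and $\sum_z\|v_z^0\|_\nu\ge2^{-\omega}-\eta$. Moreover,
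$$\|Wv_z\|_\nu=\big\|\big(K^{-1/\nu'}\|v_z^0\|_\nu,\ \|v_z^1\|_1\big)\big\|_\nu .$$
Fix $N$ and let $K\to\infty$, so that $\eta,\omega\to0$. Minkowski's inequality in $\mathbb R^2$ gives $A\ge\eta(2^{1/\nu}-o(1))$. Hence
$$\delta\ge\frac1{\nu-1}\log\frac2{1+N^{1-\nu}} .$$
Now let $N\to\infty$.

**Case 2: $\nu<\infty$ and $R\ge3$.** Put $b=\lfloor R\rfloor$, so that $b\ell\le\nu$. Let $X=(X_1,\dots,X_b)$ be uniform on $[N]^b$. Let $Y=X_J$, where $J$ is an independent uniform index. Then $Y$ is uniform, and
$$(Wv)(x)=P_X(x)\,\frac Nb\sum_{i=1}^bv(x_i).$$
For $S\sim\mathsf{Binomial}(b,1/N)$ we have $\mathbb ES^\nu=(1+o(1))b/N$ as $N\to\infty$. Therefore
$$\iota\equiv\nu'\log\Big(\frac Nb(\mathbb ES^\nu)^{1/\nu}\Big)=\log\frac Nb+o(1).$$
Take $N$ to be a large multiple of $b-1$. Lemma 4 applies with $K=N/(b-1)$. By (10), some filter for $\mathsf P$ has leakage at most $\delta$ and utility at least $\log(b-1)$.

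For every $v\ge0$, monotonicity of moments, the arithmetic-geometric mean inequality and independence give
$$\frac{\|Wv\|_\nu}{\|P_X\|_\nu}\ge N\Big(\mathbb E\Big[\Big(\frac1b\sum_iv(X_i)\Big)^{b\ell}\Big]\Big)^{\frac1{b\ell}}\ge N\Big(\prod_i\mathbb E[v(X_i)^\ell]\Big)^{\frac1{b\ell}}=N^{1/\ell'}\|v\|_\ell .$$
Summing over the outputs gives $I_\nu(X;Z)/\nu'\ge I_\ell(Y;Z)/\ell'$. Since $Y$ is uniform and $\ell\ge\mu$, we have $I_\ell(Y;Z)\ge I_\mu(Y;Z)$. Also $\log(b-1)\le\log\nu\le\ell$. Thus
$$\delta\ge(1-1/\ell)\log(b-1)\ge\log(b-1)-1 .$$
Finally, $1+R\le\frac52(b-1)$ and $1/(\nu-1)\le\frac12$, so $\delta\ge\Delta-3$.

**Case 3: $\nu=\infty$.** We may assume $R\ge16$, since otherwise $\Delta<7$. Put
$$b=\lfloor R/8\rfloor,\qquad\alpha=\lceil\ell\rceil,\qquad N=b^{2\alpha},\qquad L_j=\big\lceil j(b/j)^{2\alpha}\big\rceil\quad(1\le j\le b).$$
Note that $j\le L_j\le N$.

We form a list of $b$-element subsets of $\mathbb Z_N$, with repetitions allowed. For each $j$ and each $j$-element subset of $\{1,\dots,L_j\}$, choose a $b$-element superset and add all its $N$ cyclic shifts to the list. Let $X$ be a uniform position in the list, and let $Y$ be a uniform element of the set $E_X$ at that position. By shift invariance, $Y$ is uniform.

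The list is short enough. Indeed, $\binom{L_j}j\le(2e)^j(b/j)^{2\alpha j}\le2^{(2\alpha+3)b}$ and $bN\le2^{(2\alpha+1)b}$. Since $\ell\ge2$,
$$\log|\mathcal X|\le(4\alpha+4)b\le8\ell b\le\log M .$$

For $v\ge0$, put $T(v)=\max_x\sum_{y\in E_x}v(y)$. Then
$$\|Wv\|_\infty/\|P_X\|_\infty=(N/b)\,T(v),$$
and in particular $\iota\equiv\log(N/b)$. Lemma 4 applies with $K=N/b\le M$. By (10), some filter for $\mathsf P$ has leakage at most $\delta$ and utility at least $\log b$.

A set of $j^{2\alpha}$ points meets a random cyclic interval of length $L_j$ in at least $j$ points on average. It therefore meets some $E_x$ in at least $j$ points. Writing $v^*$ for the decreasing rearrangement of $v$, we get $T(v)\ge j\,v^*(j^{2\alpha})$.

Taking $j=\lfloor i^{1/(2\alpha)}\rfloor$ gives $v^*(i)\le2T(v)\,i^{-1/(2\alpha)}$ for every $i\le N$. Consequently
$$\|v\|_\alpha\le2T(v)(2\sqrt N)^{1/\alpha}\le4b\,T(v).$$
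As $N^{1/\alpha'}=N/b^2$, this says that $N^{1/\alpha'}\|v\|_\alpha\le4\|Wv\|_\infty/\|P_X\|_\infty$. Sum over the outputs, and use $\alpha\ge\mu$ and $\alpha\ge\log b$, to obtain
$$\delta\ge I_\alpha(Y;Z)/\alpha'-2\ge(1-1/\alpha)\log b-2\ge\log b-3 .$$
Since $1+R\le16b$, we conclude that $\delta\ge\Delta-7$. ∎

The data used in [1, Lemma 1] admit no bounded gap at all, as the next example shows.

**Example 1.** Let $\nu<\infty$, and let $Y$ be uniform on $[N]$. Given $Y=y$, let $X$ be uniform on $\{*\}\cup(\{y\}\times[K])$. The symbol $*$ is always a best guess for $X$, so $g^\infty(\mathsf P,\cdot)\equiv\log N$. The product source $P_XP_Y$ has the same marginals and the same $g^\infty$, and for it $g\equiv\log N$. For $\mathsf P$, however,
$$\iota\equiv\frac1{\nu-1}\log\frac{K+1}{1+KN^{1-\nu}}\longrightarrow\log N\qquad(K\to\infty).$$
By (3) and Theorem 1, $g(\mathsf P,\varepsilon)\le\log N-c[\log N-\varepsilon]^++o(1)$. For fixed $\varepsilon$, the difference between the two sources is unbounded in $N$.

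## III. I.I.D. Vector Case

Let $(X^n,Y^n)\sim\mathsf P^n$, and allow arbitrary filters acting on the whole block. For $\mu>1$, define
$$F(\varepsilon)=\min_Q\Big\{\mu'D(Q\|q)+c\,\big[\mathbb E_Q\iota(Y)-\varepsilon-\nu'D(Q\|q)\big]^+\Big\},$$
where $Q$ ranges over distributions on $\mathcal Y$ and $D(\cdot\|\cdot)$ is relative entropy. For $\mu=1$, define $F(\varepsilon)=[\mathbb E\iota(Y)-\varepsilon]^+$.

**Theorem 3.** *For $1<\nu\le\infty$, $1\le\mu\le\infty$ and $\varepsilon>0$,*
$$\lim_{n\to\infty}\frac1n\,g(\mathsf P^n,n\varepsilon)=H_\mu(Y)-F(\varepsilon).$$
*The rate $H_\mu(Y)-F(0)$ is achievable with total leakage $\Delta+7$ if $\nu<\infty$, and with total leakage $1/n$ if $\mu>1$.*

*Proof.* Both $H_\mu(Y)$ and $\iota$ are additive under products. We first show that the minimum cost $C_n$ in Definition 1, for $\mathsf P^n$ at leakage $n\varepsilon$, satisfies $C_n/n\to F(\varepsilon)$ for every $\varepsilon\ge0$.

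Let $\mu=1$. Jensen's inequality in (2), together with $k\ge1$, gives $C_n\ge nF(\varepsilon)$. The choice $\log k(y^n)=[\sum_i\iota(y_i)-n\varepsilon]^+$ is feasible. By the law of large numbers, its cost is $nF(\varepsilon)+o(n)$.

Let $\mu>1$, and put $\gamma=\nu'/\sigma'\in(0,1]$. For a type $Q$, let $\tau_Q$ be the probability of its type class, and put
$$u_Q=\min\big\{1,\ 2^{-n(\mathbb E_Q\iota-\varepsilon)/\nu'}/\tau_Q\big\}.$$
If $k$ is feasible, the average of $k^{-1/\nu'}$ over this class is at most $u_Q$. By Jensen's inequality,
$$\mathbb E[k^{-1/\sigma'}]\le\sum_Q\tau_Qu_Q^\gamma .$$
Conversely, taking $k^{-1/\nu'}=u_Q$ on one class and $k=\infty$ elsewhere is feasible and attains the term $\tau_Qu_Q^\gamma$. There are polynomially many types, $\log\tau_Q=-nD(Q\|q)+O(\log n)$ uniformly in $Q$, and $\mu'\gamma/\nu'=c$. Since types become dense and the objective defining $F$ is continuous in $Q$, we get $C_n/n\to F(\varepsilon)$.

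The gap $\Delta$ is constant in $n$ if $\nu<\infty$, and is $O(\log n)$ if $\nu=\infty$. For $0<\varepsilon_1<\varepsilon$ and large $n$, Theorem 1 therefore gives
$$G(\mathsf P^n,n\varepsilon_1)\le g(\mathsf P^n,n\varepsilon)\le G(\mathsf P^n,n\varepsilon).$$
The limit follows from the continuity of $F$. The last two claims follow from Theorem 1 at $\varepsilon=0$ and from Corollary 1 at $\varepsilon=1/n$, where the loss is $O(\log n)$. ∎

**Example 2.** Consider the binary vector model of [1], with $X^n$ uniform and $Y^n$ its output through $\mathsf{BSC}(0.2)$. Take $\nu=\mu=2$ and a fixed total leakage $\varepsilon>0$. By (3) and Corollary 1,
$$g^{(2,2)}(\mathsf P^n,\varepsilon)=n\log\frac1{0.68}+O(1),$$
a rate of about $0.556$ bits per symbol.

The same results give $g^\infty(\mathsf P^n,u)=\min\{n,\ n\log(5/4)+u\}+O(1)$ for $u$ bounded away from zero. Substituting this into [1, Lemma 1] yields an upper bound of about $0.822$ on the rate, and a negative lower bound.

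At exactly $\varepsilon=0$ the utility is zero. Indeed, equality in Minkowski's inequality makes every $Wv_z$ proportional to $P_{X^n}$, and $W$ is invertible. Yet Theorem 3 shows that the full rate $\log(1/0.68)$ is available with total leakage tending to zero.

## References

[1] S. Asoodeh, M. Diaz, F. Alajaji, and T. Linder, "Privacy-aware guessing efficiency," *Proc. IEEE ISIT*, 2017. arXiv:1704.03606.

[2] S. Asoodeh, M. Diaz, F. Alajaji, and T. Linder, "Estimation efficiency under privacy constraints," *IEEE Trans. Inf. Theory*, 2019. arXiv:1707.02409.

[3] S. Asoodeh, M. Diaz, F. Alajaji, and T. Linder, "Information extraction under privacy constraints," *Information*, 2016. arXiv:1511.02381.

[4] J. Liao, O. Kosut, L. Sankar, and F. P. Calmon, "Tunable measures for information leakage and applications to privacy-utility tradeoffs," *IEEE Trans. Inf. Theory*, 2019. arXiv:1809.09231.

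[5] H. Hsu, S. Asoodeh, S. Salamatian, and F. P. Calmon, "Generalizing bottleneck problems," *Proc. IEEE ISIT*, 2018. arXiv:1802.05861.

[6] S. Asoodeh and F. P. Calmon, "Bottleneck problems: An information and estimation-theoretic view," *Entropy*, 2020. arXiv:2011.06208.

[7] M. Diaz, H. Wang, F. P. Calmon, and L. Sankar, "On the robustness of information-theoretic privacy measures and mechanisms," *IEEE Trans. Inf. Theory*, 2020. arXiv:1811.06057.

[8] L. Yu and V. Y. F. Tan, "Rényi resolvability and its applications to the wiretap channel," *IEEE Trans. Inf. Theory*, 2019. arXiv:1707.00810.

[9] L. Yu, "Rényi resolvability, noise stability, and anti-contractivity," arXiv:2402.07660, 2024.

[10] S.-B. Li, H. Qiu, and X. Zhang, "Reliability functions of quantum soft covering and privacy amplification via a mixed-order Rényi divergence," arXiv:2607.27015, 2026.

[11] E. C. Song, P. Cuff, and H. V. Poor, "The likelihood encoder for lossy compression," *IEEE Trans. Inf. Theory*, 2016.

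[12] H. P. Rosenthal, "On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables," *Israel J. Math.*, 1970.

[13] W. B. Johnson, G. Schechtman, and J. Zinn, "Best constants in moment inequalities for linear combinations of independent and exchangeable random variables," *Ann. Probab.*, 1985.

[14] R. Latała, "Estimation of moments of sums of independent real random variables," *Ann. Probab.*, 1997.

[15] S. Fehr and S. Berens, "On the conditional Rényi entropy," *IEEE Trans. Inf. Theory*, 2014.
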